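\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round,comma]{natbib}

\newcommand{\zo}{\{0,1\}}
\newcommand{\zon}{\{0,1\}^n}
\newcommand{\on}{\{-1,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\mintitle}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{PAC Learning of Submodular Functions and the Light Bulb Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the time needed to PAC learn a submodular function $f:\zon\to[0,1]$ from uniform random examples depends on $n$. The algorithm of \citet{FKV13} and its successors inspect all pairs of variables, and the best known running time is $n^2\cdot 2^{\tilde O(1/\eps^{4/5})}$. Our main result is that, although the labels are noiseless, the factor $n^2$ can be improved only as far as the light bulb problem (finding a noisy parity of two variables) allows. A learner that runs in time $\tilde O(n^c)\cdot 2^{o(1/\eps^2)}$ solves that problem in time $n^{c+o(1)}$ for every constant correlation. This holds even for cut functions of weighted forests and for arbitrary hypotheses.

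We also show that the lower bound is tight in three respects. (1) The reduction has a converse: for attribute-efficient algorithms, finding the influential variables of a submodular function and the light bulb problem have the same exponent of $n$. (2) The threshold $1/\eps^2$ is exact for cut functions, which can be learned in time $n^{1+\eta}\cdot 2^{O(1/\eps^2)}$ for every constant $\eta>0$. (3) There is no such barrier at constant accuracy: for every fixed $\eps$, all submodular functions can be learned in time $n^{1+o(1)}$. The last result follows from a structural theorem on the Gibbs measures of submodular functions.
\end{abstract}

\section{Introduction}

We consider the problem of learning a submodular function $f:\zon\to[0,1]$ within error $\eps$ from examples $(x,f(x))$ with $x$ uniformly distributed. Submodular functions model graph cuts, matroid ranks and valuations with diminishing returns. The study of their learnability from random examples was started by \citet{BH18}. The first algorithms with additive error $\eps$ ran in time $n^{O(1/\eps^2)}$ \citep{GHRU11,CKKL12}.

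\citet{FKV13} removed $\eps$ from the exponent of $n$. They showed that $f$ is close to a decision tree of depth $O(1/\eps^2)$, and that the variables that matter can be recognized from the Fourier coefficients of degree at most two. This gave running time $\tilde O(n^2)\cdot 2^{O(1/\eps^4)}$. The second factor has since been reduced to $2^{\tilde O(1/\eps^{4/5})}$, which is nearly optimal for $\ell_2$ error \citep{FV15}. The first factor has stayed quadratic.

The quadratic factor comes from non-monotonicity. For monotone functions the coefficients of degree one suffice, but for a cut function all of them vanish. It is tempting to blame the familiar difficulty of finding a correlated pair of variables. That difficulty, however, is caused by noise, and PAC examples have none. For instance, the cut function $x_i\oplus x_j$ of one edge is learned in time $\tilde O(n)$: keep the examples with label $0$, and sort the columns to find two that are equal. We ask whether noiseless labels always permit such a shortcut.

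\subsection{Our Results}

The answer depends on the accuracy, and is expressed in terms of the following problem.

\begin{problem}[Light bulb problem $\LB(n,\rho)$]
Find the pair $\{i^*,j^*\}$ with probability at least $2/3$, given independent examples $(x,y)$ in which $x\in\zon$ is uniform, $y\in\on$ and $\E[y\mid x]=\rho\cdot(-1)^{x_{i^*}+x_{j^*}}$.
\end{problem}

The best exponent of $n$ that we know of for small constant $\rho$ is $2\omega/3<1.59$, where $\omega$ is the exponent of matrix multiplication \citep{KKK18}. Even $\omega=2$ would leave it at $4/3$.

\mintitle{Lower bound:}
A {\em cut function} is a function $\sum_{i<j}w_{ij}(x_i\oplus x_j)$ with non-negative weights of sum at most $1$. Cut functions are submodular and take values in $[0,1]$.

\begin{theorem}\label{th:lower}
Suppose that cut functions of forests on $N$ vertices can be PAC learned within $\ell_1$ error $\eps$ in time $T(N,\eps)$ from $M(N,\eps)\geq1$ examples. Then, for some $N=O(n\log^2 n/\rho^2)$ and $\eps=\Theta(\rho/\sqrt{\log n})$, the problem $\LB(n,\rho)$ can be solved in time $\poly(\log n,1/\rho)\cdot T(N,\eps)$ from $\poly(\log n,1/\rho)\cdot M(N,\eps)$ examples.
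\end{theorem}

For constant $\rho$ we have $1/\eps^2=\Theta(\log n)$, which gives the following.

\begin{corollary}\label{cor:lower}
If submodular functions with range $[0,1]$ can be PAC learned within $\ell_1$ error $\eps$ in time $\tilde O(n^c)\cdot2^{o(1/\eps^2)}$, then $\LB(n,\rho)$ can be solved in time $n^{c+o(1)}$ for every constant $\rho>0$.
\end{corollary}

So, unless the light bulb problem has an almost-linear time algorithm, no learner is nearly optimal in $n$ and in $\eps$ at once. Almost-linear dependence on $n$ raises the cost of accuracy from $2^{\tilde O(1/\eps^{4/5})}$ to at least $2^{\Omega(1/\eps^2)}$, the size of the decision tree of \citet{FKV13}.

The proof constructs a function that supplies its own noise. Its graph contains a hidden matching, divided into levels of $\Theta(1/\eps^2)$ edges whose weights halve from one level to the next. While the edges of a level remain hidden, their contribution looks like binomial noise, and this noise hides the edges of the level above. The lowest level is hidden, in the statistical sense, by a star with random weights.

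\mintitle{Tightness in $n$:}
Say that a problem with parameters $n$ and $\eps$ {\em has exponent $c$} if it can be solved in time $\tilde O(n^c)\cdot\poly(1/\eps)$ from $\poly(\log n,1/\eps)$ examples.

\begin{theorem}\label{th:equiv}
Let $c\geq1$. If one of the following problems has exponent $c$, then all three do.
\begin{enumerate}
\item[(a)] The light bulb problem $\LB(n,\eps)$.
\item[(b)] Given uniform examples of a submodular $f:\zon\to[0,1]$, find $\poly(1/\eps)$ variables such that $f$ is $\eps$-close in $\ell_2$ to a function of these variables.
\item[(c)] PAC learn cut functions within $\ell_1$ error $\eps$.
\end{enumerate}
In this case submodular functions can be PAC learned within $\ell_2$ error $\eps$ in time $\tilde O(n^c)\cdot2^{\tilde O(1/\eps^{4/5})}$.
\end{theorem}

The algorithm of \citet{KKK18} gives (a) with $c=1.59$.

\mintitle{Tightness in $\eps$:}
For the class used in the lower bound, the term $2^{o(1/\eps^2)}$ is the right one.

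\begin{theorem}\label{th:cut}
For every constant $\eta>0$, cut functions can be PAC learned within $\ell_2$ error $\eps$ in time $n^{1+\eta}\cdot2^{O(1/\eps^2)}$.
\end{theorem}

One might still hope to prove hardness at constant accuracy by using more complicated submodular functions. Our last theorem rules this out.

\begin{theorem}\label{th:linear}
For every fixed $\eps>0$, submodular functions $f:\zon\to[0,1]$ can be PAC learned within $\ell_2$ error $\eps$ in time $O(n\cdot2^{(\log\log n)^{C}})=n^{1+o(1)}$, where $C=2^{O(1/\eps^2)}$.
\end{theorem}

The algorithm keeps each example with probability $e^{-\beta f(x)}$. Under the resulting distribution it collects the variables that are biased, those that almost always equal another variable, and those that are correlated with a variable already collected. None of these steps goes through all pairs. We prove that, for one of a few values of $\beta$, the collected variables suffice to approximate $f$.

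We do not determine the smallest dependence on $\eps$ that permits almost-linear time for {\em all} submodular functions. In particular, we leave open whether time $n^{1+o(1)}\cdot2^{\poly(1/\eps)}$ is possible.

\subsection{Related Work}

\citet{FKV13} proved that PAC learning of submodular functions needs $2^{\Omega(1/\eps^{2/3})}$ examples, and \citet{FV15} obtained $2^{\Omega(1/\eps^{4/5})}$ for $\ell_2$ error. These bounds do not concern the dependence on $n$. \citet{FKV13} also reduced sparse noisy parities to {\em agnostic} learning, where the noisy labels can be passed directly to the learner. Statistical query algorithms with constant tolerance need $\Omega(n^2)$ queries even for a single edge \citep{BFJ94}, but sorting evades that bound. We are not aware of earlier evidence against almost-linear time PAC learning by general algorithms.

The light bulb problem is due to \citet{V88}, who asked for the one correlated pair among $n$ otherwise independent random bits. Adding the label to a random half of the coordinates turns our version into that one. Hashing solves it quickly when $\rho$ is close to $1$ \citep{PRR95}, and we use this method as a subroutine. \citet{V15} gave the first subquadratic exponent that does not depend on $\rho$.

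\citet{KSDK14} learn sparse polynomials, including cut functions of sparse hypergraphs, by keeping the examples whose label is extreme. Their algorithm for cut functions takes time quadratic in $n$ and exponential in the number of relevant variables. Our reweighting is a soft version of their idea, which also works when the extreme label is too rare to be observed.

\section{Preliminaries}

Probabilities, expectations and norms refer to the uniform distribution unless another is indicated. We identify points of $\zon$ with subsets of $[n]$, take $\log$ to base $2$, and assume that $n$ is large.

\mintitle{Learning model:}
A PAC learner outputs, with probability at least $2/3$, a hypothesis $h$ with $\|f-h\|_1\leq\eps$ (or $\|f-h\|_2\leq\eps$, which is stronger). Its running time includes $n$ steps for reading each example and the time to evaluate $h$ at one point. Arithmetic on labels and tossing a biased coin take unit time. The labels in our lower bound have only $O(\log n)$ bits.

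\mintitle{Fourier analysis:}
Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\E[f\chi_S]$. For $K\subseteq[n]$ let $f_K(x)=\E[f\mid x_K]=\sum_{S\subseteq K}\hat f(S)\chi_S(x)$. If $f$ is $\eps/2$-close in $\ell_2$ to the span of $s$ known parities, then estimating their coefficients learns $f$ within $\ell_2$ error $\eps$, using $\poly(s/\eps)$ examples and time $n\cdot\poly(s/\eps)$ \citep{LMN93}. We call this the low-degree algorithm.

\mintitle{Submodularity:}
A function $f$ is submodular if $f(x\vee y)+f(x\wedge y)\leq f(x)+f(y)$ for all $x,y$. Equivalently, each derivative $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ is non-increasing in $x$. Restrictions of $f$ and the function $f(\neg x)$ are then submodular too. We call $f$ {\em $\alpha$-Lipschitz} if $|\partial_if(x)|\leq\alpha$ for all $i$ and $x$. We use the following known results.

\begin{fact}\label{fact:known}
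Let $f:\zon\to[0,1]$ be submodular and $\eps\in(0,1/2)$.
\begin{enumerate}
\item \citep[Thm.~1.1]{FV16} There is a submodular $g:\zon\to[0,1]$ that depends on $O(\eps^{-2}\log(1/\eps))$ variables and satisfies $\|f-g\|_2\leq\eps$.
\item \citep[Cor.~3.4, rescaled]{V10} If $f$ is $\alpha$-Lipschitz and $s>0$, then $\Pr[f\leq\E[f]-s]\leq e^{-s^2/(4\alpha)}$.
\item \citep[Lemma~5.2]{FKV13} For $i\neq j$, $\sum_{S\ni i,j}\hat f(S)^2\leq2|\hat f(\{i,j\})|$.
\item \citep{FV15} $\sum_{|S|>d}\hat f(S)^2\leq\eps^2$ for some $d=O(\eps^{-4/5}\log(1/\eps))$.
\end{enumerate}
\end{fact}

\mintitle{Gibbs measures:}
For $f:\zon\to[0,1]$ and $\beta>0$ let $\mu_\beta(x)=2^{-n}e^{-\beta f(x)}/\E[e^{-\beta f}]$. Keeping each example with probability $e^{-\beta f(x)}$ produces a sample from $\mu_\beta$ after at most $e^\beta$ examples on average. The density $2^n\mu_\beta$ has mean $1$ and takes values in $[e^{-\beta},e^\beta]$. Hence, by Parseval's identity,
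\begin{equation}\label{eq:parseval}
\sum_S\left(\E_{\mu_\beta}[\chi_S]\right)^2\leq e^\beta .
\end{equation}
If $f$ is submodular, then $\mu_\beta$ satisfies the hypothesis of the next fact. For $X,Y\subseteq\zon$ we write $X\vee Y=\{x\vee y:x\in X,\,y\in Y\}$, and define $X\wedge Y$ in the same way.

\begin{fact}\label{fact:fkg}
Let $\mu$ be a distribution on $\zon$ with $\mu(x)\mu(y)\leq\mu(x\vee y)\mu(x\wedge y)$ for all $x,y$.
\begin{enumerate}
\item \citep{FKG71} $\Cov_\mu(u,v)\geq0$ for all non-decreasing functions $u,v$.
\item \citep{AD78} $\mu(X)\mu(Y)\leq\mu(X\vee Y)\mu(X\wedge Y)$ for all $X,Y$. In particular, both $\mu(X\vee Y)$ and $\mu(X\wedge Y)$ are at least $\mu(X)\mu(Y)$.
\end{enumerate}
\end{fact}

\section{Lower Bound for PAC Learning of Submodular Functions}

In this section we prove Theorem~\ref{th:lower}. Distances between distributions are in total variation. Set
$$q=\lceil160\rho^{-2}\ln n\rceil,\quad D=\lceil6\log n\rceil,\quad P=qD,\quad N=(P+1)n+1,\quad \eps=\frac1{600\sqrt q},$$
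and write $T=T(N,\eps)$, $M=M(N,\eps)$ and $m=M+1$.

Checking all pairs solves $\LB(n,\rho)$ in time $\tilde O(n^2)/\rho^2$ from $O(\log n/\rho^2)$ examples. This meets the bounds of the theorem if $\rho<n^{-1/10}$. It also meets them if $M>n/\log^3n$, because then $T\geq NM>n^2/\log^3n$. We may therefore assume that $q\leq P\leq n$ and $m\leq2n/\log^3n$.

\subsection{Two Sources of Noise}

Our first lemma says that a noisy copy of a bit $b$ is enough to simulate $2b$ plus binomial noise. It is a change of measure of the kind used in reductions from planted clique (see the rejection kernels of \citealp{BBH18}).

\begin{lemma}\label{lem:kernel}
Let $B$ be a sum of $q$ fair bits and let $r$ be another fair bit. There is a randomized procedure, running in time $O(q)$, that maps $y\in\on$ to an integer and has the following properties.
\begin{enumerate}
\item If $\E[y]=0$, then the output is distributed as $2r+B$.
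\item If $\E[y]=\rho(-1)^b$ for $b\in\zo$, then the output is within distance $n^{-5}$ of $2b+B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\leq z\leq q+2$ let $p_b(z)=\Pr[2b+B=z]$, $p=(p_0+p_1)/2$ and $\theta=(p_0-p_1)/(p_0+p_1)$. Then $p$ is the law of $2r+B$, and $p_b=p\cdot(1+(-1)^b\theta)$. Put $\bar z=q+2-z$. We have $p(\bar z)=p(z)$ and $\theta(\bar z)=-\theta(z)$. Let $\theta'(z)=\theta(z)$ if $|\theta(z)|\leq\rho$, and $\theta'(z)=0$ otherwise.

The procedure draws $z$ from $p$. It outputs $z$ with probability $(1+y\theta'(z)/\rho)/2$, and $\bar z$ otherwise. Given $y$, the law of the output is $p\cdot(1+y\theta'/\rho)$. This proves the first claim, and shows that the distance in the second is at most $\frac12\Pr_{z\sim p}[|\theta(z)|>\rho]$.

The numbers $p_0(z)$ and $p_1(z)$ are in the ratio $\bar z(\bar z-1):z(z-1)$. Since $z^2+\bar z^2\geq(q+2)^2/2$,
$$|\theta(z)|=\frac{|\bar z-z|\,(q+1)}{z^2+\bar z^2-(q+2)}\leq\frac{2|\bar z-z|}{q}.$$
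For $z=2r+B$ we have $|\bar z-z|\leq|2B-q|+2$. So $|\theta(z)|>\rho$ implies $|B-q/2|>\rho q/4-1\geq\rho q/8$. By Hoeffding's inequality this has probability at most $2e^{-\rho^2q/32}\leq2n^{-5}$.
\end{proof}

The second lemma will show that a small change of the labels can be absorbed into the weights of a star. \citet{AR16} use a similar pigeonhole argument for discrete Gaussian matrices.

\begin{lemma}\label{lem:preimage}
Let $A$ be a uniformly random matrix in $\zo^{m\times n}$. With probability at least $1-1/n$, for every $k\in[m]$ there is $v^k\in\mathbb Z^n$ with $\sum_j|v^k_j|\leq n^2$ such that $Av^k$ is the $k$-th unit vector.
\end{lemma}
\begin{proof}
Fix $k$ and all rows other than the $k$-th row $A_k$. Choose $\lceil3\log n\rceil$ disjoint groups of $\lfloor m\log(n+1)\rfloor+1$ columns, which is possible since $m\leq2n/\log^3n$. More than $(n+1)^m$ vectors in $\zon$ are supported on the $i$-th group, so two of them have the same inner products with all the fixed rows. Their difference is a non-zero vector $z^i\in\{-1,0,1\}^n$ orthogonal to those rows.

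The integers $a_i=\langle A_k,z^i\rangle$ are independent, and $\sum_i|a_i|\leq n$. Flipping one bit of $A_k$ in the support of $z^i$ changes $a_i$ by one, so any fixed integer $d\geq2$ divides $a_i$ with probability at most $1/2$. A union bound over $2\leq d\leq n$ shows that the $a_i$ have greatest common divisor $1$, except with probability $n^{-2}$.

In that case $\sum_ic_ia_i=1$ for some integers $c_i$, and we may assume $a_1\neq0$. By adding multiples of $(a_i,-a_1)$ to $(c_1,c_i)$ we can ensure that $|c_i|<|a_1|\leq n$ for all $i\geq2$. Then $|c_1|\leq1+\sum_{i\geq2}|a_i|\leq n$. The $z^i$ have disjoint supports, so $v^k=\sum_ic_iz^i$ is as required. A union bound over $k$ finishes the proof.
\end{proof}

\subsection{The Reduction}

\mintitle{The forest:}
The $N$ vertices form blocks $V_1,\ldots,V_P$ of size $n$ and a star with $n$ leaves. Define
$$w_s=2^{D+1-\lceil s/q\rceil}\qquad\mbox{for }1\leq s\leq P+q .$$
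The indices thus fall into $D+1$ {\em levels} of size $q$, with weights $2^D,\ldots,2,1$. For $s\leq P$, the block $V_s$ contains a single edge, chosen uniformly at random, of weight $w_s$. The indices of the last level have no edges. The edges of the star have independent uniform weights $u_1,\ldots,u_n\in\{1,\ldots,n^5\}$.

For $x\in\zo^N$ let $b_s(x)\in\zo$ indicate that $x$ cuts the edge in $V_s$, and let $\sigma(x)$ be the weight of the star edges cut by $x$. Put $\Lambda=3q2^D$, so that $\sum_{s\leq P+q}w_s+n^6\leq\Lambda$. Our target is the cut function
$$f(x)=\frac1\Lambda\Big(\sigma(x)+\sum_{s\leq P}w_sb_s(x)\Big).$$

\mintitle{The hybrids:}
Let $H_*$ be the distribution obtained by choosing the forest and then $m$ uniform examples of $f$. For $0\leq t\leq P$ define $H_t$ in the same way, except that the label of a point $x$ is
\begin{equation}\label{eq:hybrid}
\frac1\Lambda\Big(\sigma(x)+\sum_{s\leq t}w_sb_s(x)+\sum_{t<s\leq P+q}w_sr_s\Big),
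\end{equation}
where the $r_s$ are fair bits drawn afresh for every example.

\begin{lemma}\label{lem:base}
The distance between $H_P$ and $H_*$ is at most $2/n$.
\end{lemma}
\begin{proof}
Let $A_{kj}$ indicate that the $k$-th point cuts the $j$-th edge of the star. The matrix $A$ is uniformly random. Fix the edges in the blocks, and fix points for which the conclusion of Lemma~\ref{lem:preimage} holds. Up to a common shift and scaling, the vector of labels is $Au$ under $H_*$ and $Au+\xi$ under $H_P$. Here $\xi\in\{0,\ldots,q\}^m$ is independent of $u$.

For fixed $\xi$ we have $Au+\xi=A(u+v)$, where $v=\sum_k\xi_kv^k$ satisfies $\sum_j|v_j|\leq mqn^2\leq n^4$. The distance between $u$ and $u+v$ is at most $\sum_j|v_j|/n^5\leq1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Consider the following test on $m$ labeled points. Run the learner on the first $M$ of them, and accept if its hypothesis predicts the last label within $10\eps$. Reject if the learner exceeds its bounds on time or examples. Let $\pi_t$ be the probability that the test accepts $H_t$.

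By Markov's inequality the test accepts $H_*$ with probability at least $\frac23\cdot\frac9{10}$. Lemma~\ref{lem:base} then gives $\pi_P\geq0.6-2/n$. Under $H_0$, fix everything except the bits $r_1,\ldots,r_q$ of the last example, and let $B$ be their sum. The last label is a constant plus $B/(3q)$, so the test accepts for at most $60\eps q+1$ values of $B$. Each value has probability at most $1/\sqrt q$. Hence $\pi_0\leq0.1+1/\sqrt q$, and $\pi_P-\pi_0\geq0.4$.

Call a source of examples $(x,y)\in\zon\times\on$ {\em planted} if it is an instance of $\LB(n,\rho)$, and {\em null} if $(x,y)$ is uniform. Given a source of either kind, perform the following experiment.
\begin{enumerate}
\item Choose $t\in[P]$ uniformly, and a uniformly random bijection from $[n]$ to $V_t$. Choose all of the forest except the edge in $V_t$.
\item Draw $m$ examples $(x,y)$ from the source. Place each $x$ on $V_t$ using the bijection, and fill the other coordinates with fair bits.
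\item Label each point by (\ref{eq:hybrid}), with one change. The term of index $t$ and the $q$ terms of the level below that of $t$ add up to $\frac{w_t}2(2b_t+B)$, where $B$ is a sum of $q$ fresh fair bits. Replace $2b_t+B$ by the output of Lemma~\ref{lem:kernel} on $y$.
\item Run the test.
\end{enumerate}
If the source is null, the input of the test is distributed as $H_{t-1}$. If it is planted, the image of $\{i^*,j^*\}$ is a uniformly random edge in $V_t$, and the input is within distance $mn^{-5}$ of $H_t$. So the probability of acceptance on a planted source exceeds that on a null source by at least
$$\frac1P\sum_{t=1}^P(\pi_t-\pi_{t-1})-n^{-4}\geq\frac1{3P}.$$
We can generate null examples ourselves. Therefore $O(P^2\log n)$ repetitions decide which kind of source we have, with error probability at most $1/n$.

Finally, take an instance of $\LB(n,\rho)$ and replace the coordinates in a set $I$ by fresh fair bits. The resulting source is planted if $I\cap\{i^*,j^*\}=\emptyset$, and null otherwise. Binary search over prefixes $I$ finds $\min\{i^*,j^*\}$, and binary search over suffixes finds $\max\{i^*,j^*\}$. In total we run $O(P^2\log^2n)=\poly(\log n,1/\rho)$ experiments. Each uses $m\leq2M$ examples and time $T+O(mN\log n)=O(T\log n)$.
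\end{proof}

\section{Approximation of Submodular Functions Using Gibbs Measures}

We now prove the structural result behind Theorem~\ref{th:linear}. Throughout this section $f:\zon\to[0,1]$ is submodular, $\gamma\in(0,1/40]$, $L=\ln(4/\gamma)$ and $\delta\in(0,1/2)$.

\begin{definition}
Let $\beta\geq1$, $\mu=\mu_\beta$ and $\tau=e^{-4\beta}$. Two variables $i\neq j$ are {\em twins} if $\mu(x_i\neq x_j)\leq\gamma$. A set $J\subseteq[n]$ is {\em $(\beta,\gamma)$-closed} if every $i\notin J$ has no twin, satisfies $|\E_\mu[\chi_{\{i\}}]|\leq\tau$, and satisfies $|\E_\mu[\chi_{\{i,j\}}]|\leq\tau$ for all $j\in J$.
\end{definition}

For a sufficiently large absolute constant $C_0$, define
\begin{equation}\label{eq:seq}
R=\lceil2/\delta\rceil,\qquad k_1=1,\qquad\beta_t=Lk_t^2/\delta,\qquad k_{t+1}=\lceil C_0\beta_t^2/\delta^2\rceil .
\end{equation}

\begin{theorem}\label{th:structure}
There is $t\leq R$ such that, for every $(\beta_t,\gamma)$-closed set $J$, some $[0,1]$-valued function $\phi$ of at most $k_t$ variables from $J$ satisfies $\|f-\phi\|_1\leq7\delta$.
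\end{theorem}

The proof passes through the function
$$F_{K,\beta}(x)=-\frac1\beta\ln\E\left[e^{-\beta f}\mid x_K\right]\in[0,1],$$
a soft minimum of $f$ over the variables outside $K$. The marginal of $\mu_\beta$ on $K$ is proportional to $e^{-\beta F_{K,\beta}}$. We first show that $F_{K,\beta}$ hardly depends on the variables outside a closed set. We then show that it approximates $f$ for suitable $K$ and $\beta$.

\subsection{Variables Outside a Closed Set}

\begin{lemma}\label{lem:flat}
Let $k\geq1$, $|K|\leq k$ and $\beta\geq Lk^2$, and let $J$ be $(\beta,\gamma)$-closed. There is a $[0,1]$-valued function $\phi$ of the variables in $K\cap J$ such that $|F_{K,\beta}(x)-\phi(x)|\leq2Lk^2/\beta$ for all $x$.
\end{lemma}
\begin{proof}
Let $A=K\setminus J$, $B=K\cap J$ and $\lambda=(\gamma/4)^{k^2}\geq e^{-\beta}$. We claim that $\mu(x_A=a)\geq\lambda$ for every $a\in\zo^A$. Each $i\in A$ has $|\mu(x_i=1)-\frac12|\leq\tau/2$, and $\tau\leq\gamma/4$. So for distinct $i,j\in A$ the event $X_{ij}=\{x:x_i=1,\,x_j=0\}$ satisfies
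$$\mu(X_{ij})=\frac{\mu(x_i\neq x_j)+\mu(x_i=1)-\mu(x_j=1)}2\geq\frac{\gamma-\tau}2\geq\frac\gamma4 .$$
If $a$ has both zeros and ones, then every point of
$$\bigvee_{i:\,a_i=1}\ \bigwedge_{j:\,a_j=0}X_{ij}$$
agrees with $a$ on $A$. This expression involves at most $k^2$ events, so the claim follows from Fact~\ref{fact:fkg}(2). If $a$ is all ones we use $\bigvee_{i\in A}\{x:x_i=1\}$ instead, and if it is all zeros we use $\bigwedge_{i\in A}\{x:x_i=0\}$.

Next we show that $x_A$ and $x_B$ are nearly independent, using a covariance argument of \citet{N80}. Let $u$ and $v$ be the indicators of $x_A=a$ and $x_B=b$. Let $U=\sum_{i\in A}x_i$ and $V=\sum_{j\in B}x_j$. The functions $U\pm u$ and $V\pm v$ are non-decreasing, so Fact~\ref{fact:fkg}(1) gives
$$0\leq\Cov_\mu(U+u,V\pm v)+\Cov_\mu(U-u,V\mp v)=2\Cov_\mu(U,V)\pm2\Cov_\mu(u,v).$$
Since $J$ is closed, $\Cov_\mu(x_i,x_j)=\frac14\Cov_\mu(\chi_{\{i\}},\chi_{\{j\}})\leq\tau/2$ for all $i\in A$ and $j\in B$. Also $k^2\leq e^\beta$ and $\mu(x_B=b)\geq2^{-k}e^{-\beta}\geq e^{-2\beta}$. Therefore
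$$|\Cov_\mu(u,v)|\leq k^2\tau/2\leq e^{-3\beta}/2\leq\mu(x_A=a)\,\mu(x_B=b)/2 .$$
It follows that $\mu(x_A=a\mid x_B=b)\in[\lambda/2,1]$ for all $a$ and $b$. For fixed $b$ this probability is proportional to $e^{-\beta F_{K,\beta}(a,b)}$. So changing $a$ changes $F_{K,\beta}(a,b)$ by at most $\ln(2/\lambda)/\beta\leq2Lk^2/\beta$. We take $\phi(b)=F_{K,\beta}(\bar0,b)$.
\end{proof}

\subsection{Approximation by a Soft Minimum}

Lemma~\ref{lem:flat} needs $\beta$ to be much larger than $|K|$. For such $\beta$, rare assignments to the other variables can pull $F_{K,\beta}$ far below $f_K$, even when $f_K$ approximates $f$ well. We show that this cannot happen at all $R$ scales.

The first step is a junta theorem with exponentially small failure probability. Its proof is the selection procedure of \citet{FV16}, including the boosting argument of \citet{GV06}, with different parameters.

\begin{lemma}\label{lem:tail}
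For every $\beta\geq1/\delta$ there is a set $S$ of $O(\beta^2/\delta^2)$ variables such that $\Pr[f<f_K-\delta]\leq e^{-\beta}$ for every $K\supseteq S$.
\end{lemma}
\begin{proof}
Let $\zeta=e^{-\beta}/4$. Fact~\ref{fact:known}(1) gives a submodular $g$ with range $[0,1]$ that depends on $d=2^{O(\beta)}$ variables and satisfies $\|f-g\|_2^2\leq\zeta\delta^2/9$. Put
$$\alpha=\frac{\delta^2}{36\ln(1/\zeta)},\qquad r=\lceil\log(2d/\zeta)\rceil,\qquad p=\frac1{2r}.$$
Write $Q(p)$ for a random subset of $Q$ that contains each element independently with probability $p$. Start with $Q=\emptyset$. As long as some $i\notin Q$ has $\Pr[\partial_ig(Q(p))>\alpha]>1/2$, add $i$ to $Q$.

To bound the size of the final $Q$, draw $X=Q(p)$. Let $Y$ consist of those $i\in X$ for which $\partial_ig$ exceeds $\alpha$ on the set of elements of $X$ added before $i$. Then $\E[|Y|]\geq p|Q|/2$. By submodularity, $\alpha|Y|\leq g(Y)-g(\emptyset)\leq1$. Hence $|Q|\leq4r/\alpha=O(\beta^2/\delta^2)$.

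Since $rp=1/2$, a uniform subset of $Q$ can be coupled so as to contain $r$ independent copies of $Q(p)$. As $\partial_ig$ is non-increasing, each $i\notin Q$ has $\Pr_x[\partial_ig(x\cap Q)>\alpha]\leq2^{-r}$. So, except with probability $d2^{-r}\leq\zeta/2$ over $x$, we have $\partial_ig(z)\leq\alpha$ for all $i\notin Q$ and all $z$ with $z_Q=x_Q$. The same argument for $g(\neg x)$ gives a set $Q'$ for the inequality $\partial_ig(z)\geq-\alpha$.

Let $S=Q\cup Q'$ and $K\supseteq S$. Except with probability $\zeta$, fixing $x_K$ leaves an $\alpha$-Lipschitz restriction of $g$. By Fact~\ref{fact:known}(2), $\Pr[g<g_K-\delta/3]\leq2\zeta$. By Markov's inequality, each of $|f-g|$ and $|f_K-g_K|$ exceeds $\delta/3$ with probability at most $\zeta$. These probabilities add up to $e^{-\beta}$.
\end{proof}

The second step extends the self-bounding property of submodular functions \citep{V10} from single variables to blocks.

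\begin{lemma}\label{lem:blocks}
Let $B_1,\ldots,B_R\subseteq[n]$ be disjoint, and let $z^t$ agree with $x$ outside $B_t$. Then $\sum_t(f(x)-f(z^t))\leq2$.
\end{lemma}
\begin{proof}
By submodularity, $f(x)-f(z^t)\leq[f(x)-f(x\vee z^t)]+[f(x)-f(x\wedge z^t)]$. The sets $z^t\setminus x$ are disjoint, so submodularity also gives
$$\sum_t[f(x)-f(x\vee z^t)]\leq f(x)-f(x\vee z^1\vee\cdots\vee z^R)\leq1 .$$
The terms with $\wedge$ are bounded in the same way.
\end{proof}

We can now finish the proof of the structural theorem.

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Let $K_1=\emptyset$ and $K_{t+1}=K_t\cup S_t$, where $S_t$ is given by Lemma~\ref{lem:tail} for $\beta_t$. By the choice of $C_0$ we have $|K_t|\leq k_t$. Let $m_t(x)$ be the minimum of $f$ over the points that agree with $x$ outside $K_{t+1}\setminus K_t$. By Lemma~\ref{lem:blocks}, some $t\leq R$ has $\E[f-m_t]\leq2/R\leq\delta$. Fix this $t$, and write $K=K_t$, $K'=K_{t+1}$, $\beta=\beta_t$ and $F=F_{K,\beta}$.

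Define $\psi(x)=\min\{f_{K'}(z):z_K=x_K\}$. A minimum of averages is at least the average of the minima, so $\E[\psi]\geq\E[m_t]\geq\E[f]-\delta$. The function $\psi$ depends only on $x_K$, and $\psi\leq f_{K'}$. By Jensen's inequality and Lemma~\ref{lem:tail},
$$e^{\beta\E[\psi-F]}\leq\E\left[e^{\beta(\psi-F)}\right]=\E\left[e^{\beta(\psi-f)}\right]\leq\E\left[e^{\beta(f_{K'}-f)}\right]\leq e^{\beta\delta}+e^\beta\cdot e^{-\beta}\leq2e^{\beta\delta}.$$
Since $1/\beta\leq\delta$, we get $\E[\psi-F]\leq2\delta$, and so $\E[f-F]\leq3\delta$. In the other direction, $\E[(F-f)_+]\leq\E[e^{\beta(F-f)}]/\beta=1/\beta\leq\delta$. Therefore
$$\|f-F\|_1=\E[f-F]+2\E[(F-f)_+]\leq5\delta .$$
Lemma~\ref{lem:flat} gives a function $\phi$ of the variables in $K\cap J$ with $|F-\phi|\leq2Lk_t^2/\beta_t=2\delta$ everywhere.
\end{proof}

\section{Applications}

\subsection{Learning in Almost-Linear Time}

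Both algorithms find closed sets and then run the low-degree algorithm.

\begin{lemma}\label{lem:find}
Let $\beta\geq1$ and $\gamma\in(0,1/40]$. Given uniform examples of $f:\zon\to[0,1]$, a $(\beta,\gamma)$-closed set of size $e^{O(\beta)}$ can be found in time $\tilde O(n^{1+30\gamma})\cdot e^{O(\beta)}$, with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
We first find the twins by hashing. Let $\ell=\lceil15\ln n\rceil$. In one round, write $\ell$ samples from $\mu=\mu_\beta$ as the rows of a matrix, sort its columns, and put in $J$ every variable whose column occurs more than once. Perform $\lceil3e^{2\gamma\ell}\ln n\rceil=O(n^{30\gamma}\log n)$ rounds, which is fewer than $n$.

A pair of twins has equal columns in a given round with probability at least $(1-\gamma)^\ell\geq e^{-2\gamma\ell}$, so it is missed with probability at most $n^{-3}$. A pair with $\mu(x_i\neq x_j)>1/4$ has equal columns in a given round with probability at most $(3/4)^\ell\leq n^{-4}$. Thus, with probability $1-O(1/n)$, the set $J$ contains all twins, and each $i\in J$ has $\E_\mu[\chi_{\{i,j\}}]\geq1/2$ for some $j\neq i$.

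Now draw $O(\tau^{-2}\log n)$ more samples from $\mu$. With probability $1-1/n$, the empirical means of all $\chi_S$ with $|S|\leq2$ are accurate within $\tau/4$. Call $S$ {\em heavy} if its empirical mean has absolute value at least $3\tau/4$. Add to $J$ every $i$ for which $\{i\}$ is heavy. Then process each $j\in J$ once, including those added along the way, by adding every $i$ for which $\{i,j\}$ is heavy.

The final set is closed. Each of its members lies in a set $S$ with $|S|\leq2$ and $|\E_\mu[\chi_S]|\geq\tau/2$. By (\ref{eq:parseval}), $|J|\leq8e^\beta/\tau^2=e^{O(\beta)}$. We computed only $n(|J|+1)$ empirical means. By the Chernoff bound, with probability $1-1/n$ the number of examples used is $O(e^\beta)$ times the number of samples drawn from $\mu$. This gives the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cut}]
Let $\gamma=\min\{\eta,1\}/40$ and $\beta=\ln(1/\gamma)/\eps^2$, and find a $(\beta,\gamma)$-closed set $J$ by Lemma~\ref{lem:find}. Consider an edge with $w_{ij}\geq\eps^2$, and let $\mu'$ be the Gibbs measure of the cut function with this edge deleted. All marginals of $\mu'$ equal $1/2$ by symmetry, so $\mu'(x_i=x_j)\geq1/2$ by Fact~\ref{fact:fkg}(1). Hence
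$$\frac{\mu_\beta(x_i\neq x_j)}{\mu_\beta(x_i=x_j)}=e^{-\beta w_{ij}}\cdot\frac{\mu'(x_i\neq x_j)}{\mu'(x_i=x_j)}\leq\gamma .$$
So $i$ and $j$ are twins, and both belong to $J$. The non-constant Fourier coefficients of $f$ are $\hat f(\{i,j\})=-w_{ij}/2$. Therefore $\|f-f_J\|_2^2\leq\frac14\sum_{w_{ij}<\eps^2}w_{ij}^2\leq\eps^2/4$. We finish by running the low-degree algorithm on the $2^{O(1/\eps^2)}$ subsets of $J$ of size at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $\gamma=1/(40\ln n)$ and $\delta=\eps^2/28$. Then $n^{30\gamma}=O(1)$ and $L=O(\log\log n)$. For every $t\leq R$ find a $(\beta_t,\gamma)$-closed set by Lemma~\ref{lem:find}, and let $J$ be the union of these sets. We have $|J|=e^{O(\beta_R)}$.

By Theorem~\ref{th:structure}, some $[0,1]$-valued function $\phi$ of at most $k_R\leq\beta_R$ variables from $J$ satisfies $\|f-\phi\|_2^2\leq\|f-\phi\|_1\leq\eps^2/4$. So the low-degree algorithm on the subsets of $J$ of size at most $k_R$ learns $f$. The total time is $\tilde O(n)\cdot e^{O(\beta_R^2)}$.

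By (\ref{eq:seq}), $\beta_{t+1}=O(L\beta_t^4/\delta^5)=O(\beta_t^9)$. Hence $\beta_R\leq(L/\delta)^{2^{O(R)}}\leq(\log\log n)^{2^{O(1/\eps^2)}}$.
\end{proof}

\subsection{Equivalence with the Light Bulb Problem}

It remains to reverse our reduction. We isolate one Fourier coefficient by a random projection, as in the reduction from adversarial to random noise of \citet{FGKP09}. That a threshold of $\poly(\eps)$ on the coefficients suffices was already used by \citet{FV16}.

\begin{proof}[Proof of Theorem~\ref{th:equiv}]
Theorem~\ref{th:lower} shows that (c) implies (a). Given the variables from (b), the low-degree algorithm with degree two gives (c). With the degree from Fact~\ref{fact:known}(4) it gives the last claim of the theorem. We now show that (a) implies (b).

By Fact~\ref{fact:known}(1) there is a set $I$ of at most $k=\poly(1/\eps)$ variables with $\|f-f_I\|_2\leq\eps/2$. Let $\rho=\eps^2/(4k^2)$. Suppose that $J$ contains every set $S$ with $|S|\leq2$ and $|\hat f(S)|\geq\rho$. By Fact~\ref{fact:known}(3),
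$$\|f-f_J\|_2^2\leq\frac{\eps^2}4+\sum_{i\in I\setminus J}\Big(\hat f(\{i\})^2+\sum_{j\in I\setminus\{i\}}2|\hat f(\{i,j\})|\Big)\leq\frac{\eps^2}4+2k^2\rho\leq\eps^2 .$$
The coefficients of degree one can be estimated directly. So it suffices to produce a short list that contains each of the at most $1/\rho^2$ pairs with $|\hat f(\{i,j\})|\geq\rho$. Note that $\hat f(\{i,j\})=\frac14\E[\partial_i\partial_jf]\leq0$.

Let $M=\poly(\log n,1/\rho)$ be the number of examples used by the algorithm for $\LB(n,\rho)$, and let $p=1/(200M^2)$. In one trial, choose $\kappa$ uniformly from the multiples of $1/(10M)$ in $(0,1]$. Independently put each variable in $I_1$ with probability $p$, in $I_2$ with probability $p$, and otherwise in neither. Transform each of $M$ examples $(x,f(x))$ as follows, and run the light bulb algorithm on the results within its time bound.
\begin{enumerate}
\item Draw $y\in\on$ with mean $-\kappa f(x)$, and fair signs $s_1,s_2$.
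\item For $l=1,2$, flip the bits in $I_l$ if $s_l=-1$. Replace the bits outside $I_1\cup I_2$ by fair bits. Call the result $x'$.
\item Output $(x',y')$, where $y'=s_1s_2y$.
\end{enumerate}
The point $x'$ is uniform, and $\E[y'\mid x']=-\kappa\sum_S\hat f(S)\chi_S(x')$. The sum is over the sets $S\subseteq I_1\cup I_2$ that meet both $I_1$ and $I_2$ in an odd number of elements.

Fix a pair with $|\hat f(\{i,j\})|\geq\rho$. With probability at least $p^2/(10M)$ we have $i\in I_1$, $j\in I_2$ and $\big|\kappa|\hat f(\{i,j\})|-\rho\big|\leq1/(10M)$. Condition on this event. A set other than $\{i,j\}$ can occur in the sum only if it contains a third variable, and then it occurs with probability at most $2p$. By Parseval's identity, the expected $\ell_2$ norm of these other terms is at most $\sqrt{2p}=1/(10M)$.

The $M$ transformed examples are therefore within total variation distance $1/10$ of an instance of $\LB(n,\rho)$ with pair $\{i,j\}$. Hence a trial outputs $\{i,j\}$ with probability at least $p^2/(20M)$, and $\poly(M,1/\rho)$ trials list all the required pairs with probability $9/10$.

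Finally, estimate the coefficients of the singletons and of the listed pairs within $\rho/4$. Let $J$ be the union of those sets whose estimate has absolute value at least $3\rho/4$. By Parseval's identity, $|J|\leq8/\rho^2=\poly(1/\eps)$.
\end{proof}

\end{document}
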